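# The Price of Cold Start in Contextual Recommender Systems with Hidden Item Clusters

Claude

*Autonomous unpublished manuscript*

**Abstract**—A recommender system serves $S$ user contexts for $T$ rounds from a changing catalogue. Up to $N$ items arrive and expire without notice, and they carry no features. Each item belongs to one of $r\ge2$ hidden clusters, within which click probabilities are identical. For $r=T^{o(1)}$ and arrivals fixed in advance, we prove that the minimax regret is
$$\min\Big\{T,\ \sqrt{(N+S)T}+N^{1/2}S^{3/4}\Big\}$$
up to a factor $T^{o(1)}$. The term $N^{1/2}S^{3/4}$ is the price of cold start. It appears already with two clusters, and it disappears if no item arrives after the first round. The upper bound needs no separation between clusters and no distributional assumption on users or items. It is attained by an algorithm that grows item-cluster trees from clicks alone. The algorithm is not computationally efficient.

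**Index Terms**—Recommender systems, cold start, contextual bandits, item clustering, minimax regret.

## 1 Introduction

News articles, advertisements and promotions are replaced long before a website can learn how every kind of user responds to each of them. A recommender system must therefore carry what it learned from expired items over to new ones. This is the *cold start* problem.

Song, Tekin and van der Schaar [1] address it with an item-cluster tree, so that learning takes place on clusters. Their tree is computed offline from a known item metric, and their regret analysis concerns a fixed catalogue. We ask what cold start costs when the catalogue changes and the clusters must be learned from clicks. There are three obstacles.

(a) *Rare clusters.* One item among thousands may suit half of the users and repel the rest. Its average click rate reveals nothing, and random exploration seldom meets it.

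(b) *Short lifetimes.* To recognize such an item, the system needs to know who likes its cluster. To learn who likes the cluster, it needs to recognize the item. In a fixed catalogue it can keep showing one item to one context. Here the item may expire before that context returns.

(c) *Costly tests.* Every test is a recommendation, so testing must be paid for in regret.

We determine the minimax regret up to a factor $T^{o(1)}$, for $r=T^{o(1)}$ exact clusters and arrivals that do not react to the system. Take $N=S=n$ and $T$ polynomial in $n$. With a fixed catalogue, the regret is $\sqrt{nT}$. With a changing catalogue, it is linear until $T=n^{5/4}$, stays at $n^{5/4}$ until $T=n^{3/2}$, and then equals $\sqrt{nT}$. Thus cold start delays learning by a polynomial factor, but its price does not grow with the horizon.

The algorithm tells items apart long before it knows the preferences of any single context. It correlates a new item's clicks with very noisy estimates from earlier items of the same cluster. These estimates come from a smaller copy of the algorithm, which sees a fraction $\rho$ of the items. That copy meets a rare cluster $\rho$ times as often and searches $\rho$ times as many items. Its error bound scales as the square root of this product, so it falls by the factor $\rho$ needed to close a recursion. The recursion ends on repeated visits by one context or, failing those, on blind search. Blind search produces the term $N^{1/2}S^{3/4}$.

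Section 2 reviews earlier work and Section 3 gives the model. Section 4 presents the algorithm and its regret bound. Section 5 gives the lower bound, and Section 6 concludes. Proofs are in the appendices.

## 2 Related Works

Table 1 lists the closest results. Contextual bandits with a known item metric are studied in [1], [2]. That model allows approximate similarity, whereas ours has exact but hidden similarity. Wanigasekara and Yu [3] learn similarities within a fixed set of arms.

For hidden clusters of *contexts*, Lee et al. [4] and Lu and Zhang [5] establish the rate $\sqrt{r(S+N)T}$. The algorithm in [5], like the meta-learning method in [6], looks for a small set of arms that serves everyone. When items expire, no such set need exist.

Changing arm sets appear in mortal and sleeping bandits [7], [8], which have no hidden structure across contexts. Collaborative filtering with item clusters is analyzed in [9], [10]. There the constraint is that a user cannot receive an item twice.

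The best earlier guarantee we know for our model follows from SquareCB [11], applied to all clusterings and discretized payoff tables. It pays a factor $\sqrt A$, where $A\le N$ is the largest number of simultaneously live items.

TABLE 1: Comparison with Existing Results

| | Similarity | Catalogue | Regret, up to logarithms |
|---|---|---|---|
| [1], [2] | Known metrics, total dimension $d$ | Known item space | $T^{(d+1)/(d+2)}$ |
| [5] | Hidden context clusters | Fixed | $\sqrt{r(S+N)T}$ |
| [11] | Hidden item clusters | Changing | $\sqrt{A(N+rS)T}$ |
| This work, $r=T^{o(1)}$ | Hidden item clusters | Changing | $T^{o(1)}(\sqrt{(N+S)T}+N^{1/2}S^{3/4})$ |

We borrow several ideas. Detecting a signal that is too weak to estimate is the subject of [12], and [13] uses it in bandits. Our tests use betting [14] with a specialist-style weight update [15]. Recursion on uniform subsamples appears in matrix approximation [16]. We also use the logarithmic method for insertions [17], layered independence [18], inverse-gap exploration [11], and early stopping against a baseline [5].

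## 3 Recommender System Model

In each round $t=1,\dots,T$, the system observes a context $x_t$ and a nonempty set $A_t$ of live items. It recommends $i_t\in A_t$ and observes an independent Bernoulli click with mean $\mu(x_t,i_t)$.

**Contexts:** There are $S$ contexts. A context may be a user, a group of users, or a cell of a continuous context space.

**Items:** There are at most $N$ items, numbered in order of arrival. Each is live during one interval of rounds. Neither end of the interval is announced.

**Assumption 1 (hidden clusters):** The items fall into at most $r$ unknown clusters. Items in one cluster have the same function $\mu(\cdot,i)$.

**Assumption 2 (oblivious arrivals):** The sequence $(x_t,A_t)$ is arbitrary but fixed before the first round.

The system knows $T,N,S,r$, where $2\le N,r\le T$ and $S\le T$. Its regret is
$$\mathrm{Reg}(T)=\mathbb E\sum_{t=1}^T\Big[\max_{i\in A_t}\mu(x_t,i)-\mu(x_t,i_t)\Big].$$
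We write
$$F=N^{1/2}S^{3/4},\qquad \Lambda=\sqrt{(N+S)T}+F,\qquad \Psi(n,s)=n+\sqrt{ns}.$$

## 4 Recommendation Algorithm

We may assume that $N+S\le T$ and that $T$ exceeds an absolute constant, since the upper bound is otherwise trivial. Let $\lambda=\lceil c_0\ln T\rceil$ for a large absolute constant $c_0$. We write $a\lesssim b$ if $a\le(r\lambda)^cb$ for an absolute constant $c$. "W.h.p." means with probability at least $1-T^{-10}$.

### 4.1 Online Construction of the Item-Cluster Tree

A *$K$-stream* is a set of rounds divided into consecutive *sessions*. Each session has $K$ *slots*. A slot holds one item until it dies, possibly at the start, and it never revives. To *query* a live slot is to recommend its item.

A *detector* works on a stream in which each session has a *reference* slot that stays alive. It may query a slot in each round and may then *flag* slots. Flags last until the session ends.

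A detector is *$\alpha$-valid* if the following holds, conditionally on the history before any session. For a slot alive in a given round, the probability that it is flagged by the end of that round depends only on its cluster, the reference's cluster, and the session's rounds and contexts. This probability is at most $\alpha$ when the two clusters agree.

**Algorithm 1: Item-cluster tree for a $K$-stream**

Each node index $j\le2r$ owns $Q=r^2\lambda$ copies of a detector, which keep their state between sessions. Each round has an independent random *address*, equal to any given copy with probability $p$.

1. At the start of a session, node 1 contains all slots.
2. Each node orders its slots at random. Its *representative* is the first live slot.
3. Whenever a node gets a new representative, its copies start a session with that reference. Slots outside the node count as dead. A copy receives only the rounds addressed to it. This continues even after the node is split.
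4. At the start of a round, each leaf computes, for each live slot, the fraction of its copies that have flagged it. If two consecutive sorted fractions differ by more than $1/(8r)$, it splits its live slots at that gap. The two children take the next unused indices. At most $r-1$ splits are allowed per session.

**Theorem 1:** If the detector is $1/4$-valid, then w.h.p.: (1) no split separates two items of one cluster; (2) each node has at most $\lambda$ representatives per session; (3) in every round, each live slot is unflagged by at least $Q/4$ of the copies at its leaf.

*Proof:* See Appendix A.

### 4.2 Recursive Detection of New Clusters

Fix a stream with $s$ distinct contexts. A *family* consists of $M\ge1$ sessions with a *target* slot in each, where the targets share a cluster and the references share a cluster. Let $d(x)$ be the target's mean minus the reference's mean in context $x$.

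A *family round* is a round of these sessions in which the target is alive. It is *open* if the target is unflagged at its start. Let $u_t$ count the family rounds with context $x_t$ up to and including $t$, and let $k_t$ count those in the current session. A stream is *simple* if no context occurs twice in a session.

A *$C$-detector* queries a live slot in every round and has the following properties on every fixed stream.

(a) It is $T^{-2}$-valid.

(b) For every family,
$$\mathbb E\sum_{t\text{ open},\,k_t>C}d(x_t)^2\le C\,\Psi(MK,s).$$

(c) If the stream is simple, then for every family and every $U\ge C$,
$$\mathbb E\sum_{t\text{ open},\,u_t>U}d(x_t)^2\le C\,\Psi\big(MK,s(1+K/U)\big).$$

(d) For every fixed $f(t,i)\in[-1,1]$, its queries satisfy
$$\mathbb E\sum_t f(t,i_t)\le C\sum_e(\sqrt{\tau_e}+\beta_e).$$
Here $\tau_e$ is the length of session $e$. The number $\beta_e\ge0$ is the largest sum of $f(\cdot,i)$ over any slot $i$ and any interval of session $e$, possibly empty, during which $i$ is alive.

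To *compare* a slot, draw a fair sign $\sigma$. Query the slot if $\sigma=1$ and the reference otherwise. Record $z=\sigma y$, where $y$ is the click. The mean of $z$ is half the difference of their means.

For $K=1$, querying the reference and never flagging is a 1-detector. For larger powers of two we use the following recursion. Fix an integer $h\ge1$, and let $R$ be the least power of two that is at least $N^{1/h}$.

**Algorithm 2: Detector for $K$ slots**

1. *Teacher.* Put $K'=\max(1,K/R)$ and $\rho=K'/K$. In each session, give a uniformly random set of $K'$ slots to a copy of Algorithm 1, called the teacher. It uses the detector for $K'$ slots and $p=1/(4rQ)$. A round is addressed to the teacher with probability $1/2$. The other rounds are *own* rounds.

2. *Labels.* Each own round draws one of $L\lesssim1$ labels uniformly. Unused labels are added to make $L$ a power of two.
   - Label "node $j$", for $j\le2r$: compare the representative of the teacher's node $j$.
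   - Label "survey" or "bet": compare a uniformly random slot.
   - Label "run $n$", for powers of two $n\le T$: within a session, the rounds with this label and a given context are cut into consecutive *$n$-runs* of $2n$ rounds. Each run compares one uniformly random slot throughout.

   If a prescribed query is unavailable, or the label is unused, query the reference. Flags never affect these queries.

3. *Runs.* When an $n$-run ends with its slot alive, let $Z,Z'$ be the sums of $z$ over its two halves. Flag the slot if $|Z|\ge\sqrt{n\lambda}$. Let $X,X'$ be $Z/(2\sqrt{n\lambda})$ and $Z'/(2\sqrt{n\lambda})$, clipped to $[-1,1]$.

4. *Bets.* A *plan* $H$ assigns a stake $\phi\in\mathbb R$ to each own round and a stake $\gamma\in[0,1/2]$ to each run. It uses clicks from earlier sessions only. Appendix B specifies the finite set of plans and their initial weights $w(H)$.

   Each slot $i$ starts a session with wealth $E_i(H)=1$. A "bet" comparison of $i$ multiplies this by $e^{\phi z-\phi^2/2}$. A completed run on $i$ multiplies it by $1+\gamma XX'$. Flag $i$ when $\sum_Hw(H)E_i(H)\ge T^3$. Wealth is frozen after the round in which a slot is flagged, and when it dies.

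5. *Update.* After the session, multiply $w(H)$ by $1+T^{-6}\sum_iE_i(H)$ and normalize.

**Theorem 2:** For every power of two $K\le N$, Algorithm 2 is a $C$-detector for an integer $C=(r\lambda)^{O(h)}N^{1/h}$.

*Proof:* See Appendix B.

### 4.3 Recommendation with Learned Clusters

A detector queries in every round it receives, so we must ration its rounds. Let $\varepsilon$ be the largest power of two not exceeding $\frac12\sqrt{(N+S)/T}$, and put $B=\lambda N/K$.

**Algorithm 3: Screen with tolerance $g\in[\varepsilon,1]$**

The first round of a context in a session is a *first visit*. Its later rounds are *returns*. Two independent branches handle them, with rates
$$\theta=\min\Big\{1,\frac{\varepsilon+F/(SB)}{g}\Big\}\ \text{ for first visits},\qquad \theta=\frac\varepsilon g\ \text{ for returns}.$$
Each branch has a *guard* and a $C$-detector. A fair coin gives each of its rounds to the guard or makes it a *candidate*.

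1. With probability $\theta$, the guard draws a uniform slot and compares it, unless it is dead or already removed. It *removes* a slot once its $n\ge1$ comparisons in the session have a sum of absolute value at least $\sqrt{n\lambda}$. A removed slot is flagged. Unless it is the reference, it is also declared dead to this branch's detector.
2. The return branch cuts the candidates of each context in each session into *chunks* of $2C$ rounds. It forwards each chunk to its detector independently with probability $\theta$.
3. The first-visit branch selects each context, once for the whole horizon, independently with probability $\theta$. It forwards all candidates of selected contexts.

The screen flags a slot when any of its parts does. It makes no other queries.

**Algorithm 4: Recommendation**

When $n$ items have arrived, the binary expansion of $n$ divides them into consecutive *batches* whose sizes are decreasing powers of two. The batches of size $K$ are the sessions of a $K$-stream, and there are at most $N/K$ of them.

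For each $K$ and each level $\ell=1,\dots,\log_2(1/\varepsilon)$, run a tree on this stream. Put $\Delta_\ell=2^{-\ell}$ and $v_t^0=1$.

1. Each node index has a *predictor* $m_t$ of its representative's mean. It uses exponential weights for square loss, over all clusterings and all payoff tables on a $1/T$-grid. It learns only from its own queries.
2. The node's tolerance $g_t$ is the least power of two that is at least $\max\{\Delta_\ell,(v_t^{\ell-1}-m_t)/20\}$. Here $v_t^\ell$ is the largest prediction among level-$\ell$ nodes that have a representative.
3. Each detector copy consists of one screen per tolerance. It passes a round to the screen for $g_t$ and reports the union of their flags.
4. Each round is addressed uniformly to one of all the detector copies and predictors. An addressed predictor queries its representative with probability $\varepsilon/g_t$.
5. If no query results, recommend the representative with the largest prediction at the last level.

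**Theorem 3:** Under Assumptions 1 and 2, for every integer $h\ge1$, Algorithm 4 satisfies
$$\mathrm{Reg}(T)\le(r\ln T)^{O(h)}N^{2/h}\Big(\sqrt{(N+S)T}+N^{1/2}S^{3/4}\Big).$$
If no item arrives after round 1, the term $N^{1/2}S^{3/4}$ can be omitted.

*Proof:* See Appendix C.

With $h=\lceil\sqrt{\ln N/\ln(r\lambda)}\rceil$, the leading factor is $\exp\big(O(\sqrt{\ln T\cdot\ln(r\ln T)})\big)$. This is $T^{o(1)}$ whenever $r=T^{o(1)}$.

The theorem also covers the continuous contexts of [1].

**Corollary 1:** Let the contexts be i.i.d. on $[0,1]^d$ for fixed $d$, and let every $\mu(\cdot,i)$ be 1-Lipschitz. Under Assumption 1 with $r=T^{o(1)}$, and with item lifetimes fixed in advance, one can achieve
$$\mathrm{Reg}(T)\le T^{o(1)}\Big(T^{\frac{d+1}{d+2}}+\sqrt{NT}+N^{1/2}T^{\frac{3d}{4d+8}}\Big).$$

*Proof:* Use $S\asymp T^{d/(d+2)}$ equal cubes as contexts. Given the sequence of cubes, the model of Section 3 holds with the conditional mean on each cube. Discretization adds $O(TS^{-1/d})$. ∎

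For $d\le4$ and $N\le T^{d/(d+2)}$, the first term dominates. In that range, hidden clusters and turnover leave the usual Lipschitz exponent unchanged.

## 5 Lower Bound and Theoretical Comparison

**Theorem 4:** There is an absolute constant $c>0$ such that every algorithm has $\mathrm{Reg}(T)\ge c\min\{T,\Lambda\}$ on some instance with two clusters satisfying Assumptions 1 and 2. The bound $c\sqrt{(N+S)T}$ holds already for fixed catalogues.

*Proof:* See Appendix D.

In the instance that forces $F$, the catalogue is replaced daily and every user visits once a day. Theorems 3 and 4 together give the minimax rate stated in the abstract. Table 2 illustrates it.

TABLE 2: Minimax Regret for $N=S=n$ and $r=T^{o(1)}$, up to $T^{o(1)}$

| Horizon | No arrivals after round 1 | Changing catalogue |
|---|---|---|
| $n\le T\le n^{5/4}$ | $\sqrt{nT}$ | $T$ |
| $n^{5/4}\le T\le n^{3/2}$ | $\sqrt{nT}$ | $n^{5/4}$ |
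| $T\ge n^{3/2}$ | $\sqrt{nT}$ | $\sqrt{nT}$ |

## 6 Conclusions and Future Works

With subpolynomially many exact clusters and oblivious arrivals, cold start adds $N^{1/2}S^{3/4}$ to the minimax regret, up to a subpolynomial factor.

The result has several limitations. The algorithm maintains exponentially many plans, and we do not know whether a polynomial-time method can match it. We have not determined the dependence on $r$ when $r$ is polynomial in $T$, or whether the factor $T^{o(1)}$ can be made polylogarithmic. Approximate clusters and users who react to recommendations are not covered.

## Appendix A: Conventions and Proof of Theorem 1

All union bounds range over polynomially many events in $T$, and $c_0$ is chosen to cover them. Every loss is at most $T$, so a failed w.h.p. event adds $O(1)$ to its expectation.

**Independence.** Give each component a private table of independent clicks. This does not change the process, since only one component queries in a round. In a tree, the stream of a copy at node $j$ is determined by the tree's input, the addresses, the random orders of node $j$, and the nodes of smaller index. It does not depend on whether node $j$ has split. Conditioning on these objects therefore fixes the streams of its copies and leaves the copies independent. In Algorithm 4 we also condition on earlier levels and on the node's predictor, which fixes the tolerances. Guarantees for fixed streams are always applied under this conditioning.

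**Sampling.** Suppose each round is kept with probability $q$, independently of the past.

- (S1) If $\xi_t$ is determined before the coin, then $\mathbb E\sum_t\xi_t=q^{-1}\mathbb E\sum_{t\text{ kept}}\xi_t$.
- (S2) Take polynomially many subsequences whose membership is determined before the coin. By Chernoff's bound, w.h.p. at least $qn/2$ of the first $n$ members of each are kept, for all $n\ge\lambda/q$.

The function $\Psi$ is concave in each argument, and $\Psi(\rho^2n,s)\le\rho\Psi(n,s)$. The minimum of $\eta s+n/\eta$ over powers of two $\eta\le1/16$ is $O(\Psi(n,s))$.

**Proof of Theorem 1.** Condition also on the copies' histories before their current session. By validity and Hoeffding's inequality, w.h.p. each live slot's fraction is within $1/(16r)$ of a number that depends only on its cluster. Fractions from one cluster thus differ by at most $1/(8r)$, which proves (1). The leaves then contain disjoint nonempty sets of clusters, so the cap on splits never blocks a split.

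In a leaf, the fractions are covered by at most $r$ intervals of length $1/(8r)$, separated by gaps of at most $1/(8r)$. Their range is therefore below $1/4$. The reference's fraction is at most $1/4+1/(16r)$, so all fractions are below $3/4$. This proves (3).

List a node's slots by decreasing death time. Each representative is a record minimum of the random order along this list. The number $Y$ of records is a sum of independent Bernoulli$(1/k)$ variables with $k\le K$, so $\mathbb E2^Y\le K+1$. Markov's inequality proves (2). ∎

Suppose $1/p\lesssim1$, and fix a target in each of some sessions. Let $\xi_t\in[0,1]$ be determined before the address and vanish unless a target is alive. Then (3) and (S1) give
$$\mathbb E\sum_t\xi_t\lesssim1+\sum_{\text{copies}}\mathbb E\sum_{t\in\mathcal O(\text{copy})}\xi_t.\tag{1}$$
Here $\mathcal O(\text{copy})$ consists of the rounds addressed to the copy in which it belongs to the target's leaf and has not flagged the target.

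## Appendix B: Proof of Theorem 2

Assume that the detector for $K'$ slots is a $C'$-detector. We show that Algorithm 2 is a $C$-detector with
$$C=(r\lambda)^c(C'+R)$$
for a large absolute $c$. The recursion has depth at most $h$, so this proves the theorem. Fix a stream and a family.

### B.1 The teacher's error

Consider the family rounds of sessions whose target was given to the teacher. Let $b_t$ be the mean of the representative of the target's leaf, minus the target's mean, at $x_t$.

A *spell* is a maximal interval of such rounds, within one session, with constant leaf and representative. Its *colour* is the pair (leaf index, representative's cluster). There are at most $2r^2$ colours and, w.h.p., at most $2r\lambda$ spells per session.

Put $\kappa=\lambda/p$. A round is *reliable* if its context has so far occurred more than $\kappa C'$ times in its spell. It is *$U'$-reliable* if its context has so far occurred more than $\kappa U'$ times in spells of its colour.

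**Lemma 1:** We have $\mathbb E\sum_{\text{reliable}}b_t^2\lesssim\rho C'\Psi(MK,s)$. If the stream is simple and $U'\ge C'$, then
$$\mathbb E\sum_{U'\text{-reliable}}b_t^2\lesssim\rho C'\Psi\big(MK,s(1+K'/U')\big).$$

*Proof:* Condition on the subsets given to the teacher, and suppose they contain $M'$ targets. If $M'=0$, both sums vanish. Otherwise apply (1).

For a given copy and cluster, the copy's sessions that contain a target and have their reference in that cluster form a family. Its expected size is $\lesssim M'$. By (S2), w.h.p. every reliable round in $\mathcal O(\text{copy})$ has $k_t>C'$ in this family, and every $U'$-reliable one has $u_t>U'$.

Properties (b) and (c) bound the two sums by $\lesssim C'\Psi(M'K',\cdot)$, with the stated second arguments. Finally, $\mathbb E[M'K']=\rho^2MK$, and concavity gives the factor $\rho$. ∎

### B.2 Plans and their wealth

A plan is a list $H$ of polynomially many integers, each polynomially bounded in $T$. The list proposes the intervals of family rounds, their target slots, the coloured spells, and a constant number of parameters. The parameters select one of the staking rules in B.3 and B.4.

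The algorithm applies these rules to every list, whether or not its proposals are true. It stakes zero wherever a rule is undefined or would need a click from the current session. Choose initial weights $w(H)\ge T^{-O(|H|)}$.

In one round, wealth grows by a factor at most $e^{1/2}$. Hence $\sum_Hw(H)E_i(H)\le T^4$ always, and each normalization divides by at most $1+1/T$. Weights never exceed 1. On every sample path, every plan with $|H|\lesssim M$ therefore satisfies
$$\sum_{\text{family sessions}}\ln E_{\text{target}}(H)\le1+6M\ln T+O(|H|\ln T)\lesssim M.\tag{2}$$
W.h.p. the true description of the family and its spells has length $\lesssim M$.

Now condition on the subsets, the addresses and the teacher's entire execution. This fixes the own rounds and the spells, and leaves all randomness of own rounds independent.

In an own round, the *measurement* of node $j$ is $2Lz$ if the label is "node $j$", and zero otherwise. The measurement of slot $i$ is $2LKz$ if the label is "survey" and $i$ is drawn, and zero otherwise. Each is unbiased for the corresponding difference from the reference. It is bounded by $W$ and has second moment at most $2W$, where $W=2L$ or $W=2LK$, respectively.

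**Lemma 2:** Suppose that a list of length $\lesssim M$ specifies a set $\mathcal C$ of own family rounds, with at most $D\nu$ rounds per context. Suppose it also specifies, for each context $x$ in $\mathcal C$, a set of $\nu$ own rounds of $x$, in sessions before those of its rounds in $\mathcal C$. Each of these has one designated measurement, with bound $W$ and mean $d(x)+b_t$. Then
$$\mathbb E\sum_{t\in\mathcal C\text{ open}}d(x_t)^2\lesssim D\sum b_t^2+MDW+\Psi(MK,sDW),$$
where $\sum b_t^2$ ranges over the designated measurements.

*Proof:* Write the average measurement for $x$ as $\psi_x=d(x)+\bar b_x+\zeta_x$, with $\mathbb E\zeta_x=0$. Let $a_x\le D\nu$ count its open rounds in $\mathcal C$. Put $\Phi=\sum_xa_xd(x)^2$ and $\Gamma=D\sum b_t^2$. Then
$$\sum_xa_x\bar b_x^2\le\Gamma,\qquad \mathbb E\sum_xa_x\zeta_x^2\le2sDW.$$

The counts $a_x$ depend on the noise. However, they are determined by the $M$ flag times, so the vector $a$ takes at most $(T+1)^M$ values. For a fixed value, $Y(a)=-\sum_xa_xd(x)\zeta_x$ is a sum of independent centered terms bounded by $2DW$, with total variance at most $2DW\Phi(a)$.

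Put $\omega=1/(8DW)$. The inequality $e^y\le1+y+y^2$ for $|y|\le1$ gives $\mathbb Ee^{\omega(Y(a)-\Phi(a)/4)}\le1$. Consequently,
$$\mathbb E\max_a\big(Y(a)-\Phi(a)/4\big)\le8DWM\ln(T+1).$$
Since $|\bar b_xd(x)|\le\bar b_x^2+d(x)^2/4$, we obtain
$$\mathbb E\sum_xa_x\psi_xd(x)\ge\tfrac12\mathbb E\Phi-\Gamma-8DWM\ln(T+1).$$
We also have
$$\mathbb E\sum_xa_x\psi_x^2\le3(\mathbb E\Phi+\Gamma+2sDW).$$

Consider the plan that stakes $\phi=\eta\psi_x$ on $\mathcal C$ and zero elsewhere, where $\eta\le1/16$ is a power of two. In an open round of $\mathcal C$, the target's log-wealth has conditional mean increment $(\phi d(x)-\phi^2)/(2LK)$. By (2),
$$\mathbb E\sum_xa_x\big(\eta\psi_xd(x)-\eta^2\psi_x^2\big)\lesssim MK.$$
Thus $\mathbb E\Phi\lesssim\Gamma+MDW+\eta sDW+MK/\eta$. Optimize $\eta$. ∎

By (S1), it suffices to prove (b) and (c) for own rounds. Let $k'_t,u'_t$ be the counts restricted to own rounds. By (S2), w.h.p. $k_t>C$ implies $k'_t>C/4$, and $u_t>U$ implies $u'_t>U/4$.

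### B.3 Property (b)

**Long visits.** For $d(x)\ne0$, let $n_x$ be the least power of two with $n_xd(x)^2\ge9\lambda$. Call a pair (session, $x$) *long* if it has $a\ge4Ln_x$ open own rounds. By (S2), w.h.p. at least $a/(8Ln_x)$ of its $n_x$-runs end in open rounds. Since $n_xd(x)^2\le18\lambda$, its loss $ad(x)^2$ is $\lesssim$ the number of these runs.

Condition on the labels, and reveal a run's slot and comparisons only when it ends. The flags are adapted to this filtration. Each such run is assigned to the target with probability $1/K$. In that case $|\mathbb EZ|\ge\frac32\sqrt{n_x\lambda}$, so the run flags the target with probability at least $1/2$. The expected number of these runs is therefore at most $2K$ per session. Long pairs contribute $\lesssim MK$.

For the other pairs, fix a power of two $m>C/8$ and consider the rounds with $m<k'_t\le2m$. There are $O(\ln T)$ choices of $m$. Put $n=m/(4L)$. An *$m$-session of $x$* is a family session with at least $2n$ own family rounds of $x$. Let $J$ be the least power of two that is at least $\lambda/\rho$.

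**The first $J$ $m$-sessions of each context.** Consider the plan that stakes $\gamma$ on the first $n$-run of $x$ in each of these sessions. It stakes on at most $sJ$ runs that end in family rounds.

For a run on the target, $X$ and $X'$ are i.i.d. Write $\chi_x$ for their mean. We have $\ln(1+\gamma XX')\ge\gamma XX'-\gamma^2$. Using (2) in the same filtration,
$$\mathbb E\sum_{\text{staked runs ending in open rounds}}\chi_x^2\lesssim\gamma sJ+MK/\gamma.$$
For a suitable $\gamma$, the right side is $\lesssim\Psi(MK,sR)$.

Suppose a pair that is not long has an open round with $k'_t>m$. Then $n<n_x$, and w.h.p. its first $n$-run has already ended, by (S2). Also $|\mathbb EZ|<\frac32\sqrt{n\lambda}$, so Hoeffding's inequality shows that clipping has negligible probability. Hence
$$\chi_x^2\ge nd(x)^2/(16\lambda)-T^{-10}.$$
The pair's loss in this range of $k'_t$ is at most $md(x)^2$. These pairs therefore contribute $\lesssim\Psi(MK,sR)$.

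**Later $m$-sessions.** Fix a power of two $V\ge J$. Let $\mathcal C$ contain the rounds under consideration in the $m$-sessions of $x$ numbered $V+1,\dots,2V$. Each context has at most $mV$ of them.

By Chernoff's bound, w.h.p. the teacher received the target in at least $\rho V/2$ of the first $V$ such sessions. In each of these, at most $2r\lambda\kappa C'$ rounds of $x$ are unreliable. This is at most $n$, by the choice of $C$. So $x$ has at least $\nu=\rho Vn/2$ reliable own rounds there.

Apply Lemma 2 to the first $\nu$ of these rounds, measuring the target's leaf. Here $D=8L/\rho$ and $W=2L$, and $1/\rho\le\min(K,R)$. Averaging over the teacher and using Lemma 1 bounds the loss by
$$\lesssim C'\Psi(MK,s)+\Psi(MK,sR).$$
Summing over $m$ and $V$ proves (b).

### B.4 Property (c)

Fix a power of two $V>U/8$, and let $\mathcal C$ contain the own family rounds with $V<u'_t\le2V$. The stream is simple, so the first $V$ own family rounds of a context lie in distinct earlier sessions. Put $U'=\rho V/(8r^2\kappa)$.

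Suppose $U'\ge C'$. W.h.p. the teacher received the target in at least $\rho V/2$ of those sessions. At most $2r^2\kappa U'=\rho V/4$ of the corresponding rounds fail to be $U'$-reliable. Apply Lemma 2 to the first $\nu=\lceil\rho V/4\rceil$ rounds that are, measuring the target's leaf, with $D=4/\rho$ and $W=2L$. Since $K'/U'\lesssim K/U$, Lemma 1 bounds the loss by
$$\lesssim(C'+R)\,\Psi\big(MK,s(1+K/U)\big).$$

Suppose instead that $U'<C'$, so that $U\lesssim C'R$. Apply Lemma 2 to the first $V$ rounds, measuring the target slot itself. Now $D=1$, $W=2LK$, and there is no bias. The loss is
$$\lesssim\Psi(MK,sK)\lesssim\sqrt{C'R}\,\Psi(MK,sK/U).$$
Summing over $V$ proves (c).

### B.5 Properties (a) and (d)

Within a session, all slots face the same stakes and weights. Each is drawn with probability $1/K$, regardless of the other slots. This gives the symmetry in (a).

For a slot in the reference's cluster, $z$ is symmetric. With runs revealed when they end, its mixture wealth is a nonnegative supermartingale starting at 1. By Ville's inequality, it reaches $T^3$ with probability at most $T^{-3}$. By Hoeffding's inequality, w.h.p. no run flags the slot. This proves (a).

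For (d), first consider queries not made by the teacher's copies. Average over addresses, labels, signs and slot draws. Their contribution becomes a combination of sums of $f$, with constant nonnegative coefficients totalling at most 1. In a session, each sum follows a fixed slot, a node's representatives, or the reference, and w.h.p. has at most $\lambda+2$ constant pieces. These queries contribute $\lesssim1+\sum_e\beta_e$.

Each copy has w.h.p. at most $\lambda$ sessions inside session $e$. By Hoeffding's inequality, every interval sum of $f$ over its rounds exceeds $p$ times the full sum by $\lesssim\sqrt{\tau_e}$. Property (d) for the copies bounds their contribution by $\lesssim C'\sum_e(\sqrt{\tau_e}+\beta_e)$. This completes the induction. ∎

## Appendix C: Proof of Theorem 3

**Lemma 3:** A screen is $4T^{-2}$-valid. Run it on a fixed $K$-stream with at most $B$ sessions, and fix at most one target per session. Let $d_t$ be the target's mean minus the reference's mean, and let $f(t,i)$ be the reference's mean minus that of slot $i$. Then
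$$g\,\mathbb E[\#\text{queries}]\lesssim\Lambda,\qquad \mathbb E\sum_{\text{queries}}f(t,i_t)\lesssim C^2\Lambda,\qquad \mathbb E\sum_{t\text{ open}}(|d_t|-g)_+\lesssim C^2\Lambda.$$
If there are at most $\lambda$ sessions, $F$ can be omitted from $\Lambda$.

*Proof:* A guard treats slots symmetrically and w.h.p. removes no slot of the reference's cluster. A detector's flag probabilities do not depend on the deaths of other slots. Validity follows by conditioning on the routing coins.

There are at most $SB$ first visits, so $g\,\mathbb E[\#\text{queries}]\le\varepsilon T+F$. Below we use $BK\lesssim N$ and $(N+S)/\varepsilon\lesssim\Lambda$.

**Cost of queries.** Fix a branch, a session of length $\tau$, a slot, and a prefix of the session during which the slot is alive. Imagine that the guard never stops comparing this slot. The sum of its comparisons has mean $-\theta\sum f/(4K)$, where $\sum f$ ranges over the branch's rounds in the prefix.

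By Bernstein's inequality, w.h.p. the number of comparisons is $\lesssim1+\tau/K$, and their sum deviates from its mean by $\lesssim1+\sqrt{\tau/K}$. Up to the time of removal, therefore,
$$\theta\Big|\sum f\Big|\lesssim K+\sqrt{K\tau}.$$
This bounds the guard's expected cost in the session.

Within a session, distinct chunks or first visits are forwarded independently. By Hoeffding's inequality, w.h.p. each forwarded prefix sum differs from $\frac\theta2\sum f$ by $\lesssim\sqrt{C\tau}$. The detector's stream thus has $\beta_e\lesssim K+\sqrt{CK\tau_e}$. Property (d) and $\sum_e\sqrt{\tau_e}\le\sqrt{BT}$ give the second claim.

For the third claim, divide the targets into at most $r^2$ families and treat each separately. By (S1), it suffices to count candidates.

**First visits.** Fix a power-of-two multiple $\delta\ge g$ of $g$, and consider contexts with $\delta<|d(x)|\le2\delta$. If $\delta\le F/(SB)$, their total loss is at most $2F$. Otherwise
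$$\theta\delta\ge\max\{\varepsilon,F/(SB)\}.\tag{3}$$

Condition on this branch's fair coins and guard. Count $u_t$ among candidates in which the target is alive for this branch's detector. Forwarding preserves these counts, because whole contexts are selected. Put $U=C\lceil F/(\delta S)\rceil$. The rounds with $u_t\le U$ contribute at most $2\delta SU\le2C(F+S)$.

Give each round the weight $d(x_t)^2\mathbf 1\{u_t>U\}$. By Chernoff's bound, w.h.p. in every prefix of every session, the forwarded weight is at least $\theta/2$ times the total, minus $\lambda$. The open rounds form such a prefix. The expected number of selected contexts is at most $\theta S$. Property (c), concavity and $|d|\le d^2/\delta$ bound the remaining loss by
$$\lesssim\frac C{\theta\delta}\Big(N+\sqrt{\theta SN}+\sqrt{\theta SNK/U}\Big).$$
By (3), the first two terms are $\lesssim C\Lambda$. The square of the third, divided by $C^2$, is
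$$\frac{SNK}{\theta\delta^2U}\le\frac{S^2NK}{\theta\delta F}\le\frac{S^3NKB}{F^2}\lesssim\frac{S^3N^2}{F^2}=F^2.$$
Summing over $\delta$, first visits contribute $\lesssim C\Lambda$.

**Returns.** Call a candidate *late* if it lies in the second half of its chunk. For one context in one session, the number of open candidates is at most $C$ plus twice the number of open late ones. If there is any open candidate, the first visit was also open. The terms $C$ therefore cost at most $C$ times the first-visit loss, which is $\lesssim C^2\Lambda$.

A forwarded open late round has $k_t>C$. Apply the same prefix argument to chunks, whose late rounds have total weight at most $C$. With (b), it gives
$$\theta\,\mathbb E\sum_{\text{open late}}d_t^2\lesssim C\Psi(BK,S)+CB\lesssim C(N+S).$$
Now use $(|d|-g)_+\le d^2/g$ and $\theta g=\varepsilon$. This proves the third claim.

With at most $\lambda$ sessions, there are at most $\lambda S$ first visits. This bounds their loss and their number of queries directly, and $F$ entered nowhere else. ∎

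**Proof of Theorem 3.** Each detector copy is a union of $O(\ln T)$ independent screens. Given the tolerances it is $1/4$-valid, so Theorem 1 applies. W.h.p. each screen sees at most $B$ sessions.

Square loss on $[0,1]$ is $1/2$-exp-concave. Exponential weights over a finite class $\mathcal F$ therefore has regret at most $2\ln|\mathcal F|$ [19, Theorem 3.2]. Here $\ln|\mathcal F|\lesssim N+S$, and some member is within $1/T$ of $\mu$. Let $\bar\mu_t$ be the mean of a node's representative. Taking expectations and accounting for the query probability gives
$$\mathbb E\sum_t(|m_t-\bar\mu_t|-g_t)_+\le\mathbb E\sum_t\frac{(m_t-\bar\mu_t)^2}{g_t}\lesssim\frac{N+S}\varepsilon.\tag{4}$$

For each cluster, take as target its longest-lived item in each batch. By (1) and Lemma 3, every tree satisfies
$$\mathbb E\sum_{t:\text{ target alive}}\big(|\mu(x_t,\text{target})-\bar\mu_t|-g_t\big)_+\lesssim C^2\Lambda,\tag{5}$$
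where $\bar\mu_t$ and $g_t$ belong to the target's leaf.

Let $\xi_t$ be the sum of all round-$t$ terms of (4) and (5), over all trees, nodes and clusters. Then $\mathbb E\sum_t\xi_t\lesssim C^2\Lambda$.

Fix a round and drop its index. Let $\mu^*$ be the best live mean, and put $D_\ell=|v^\ell-\mu^*|$. Every level-$\ell$ node has
$$g\le2\Delta_\ell+\big(D_{\ell-1}+(\mu^*-m)_+\big)/10.\tag{6}$$

Some live target has mean $\mu^*$. At its leaf, $\mu^*-m\le2g+\xi$. Then (6) gives
$$(\mu^*-m)_+\le5\Delta_\ell+D_{\ell-1}/4+2\xi.$$
At any node with $m>\mu^*$ we have $m-\mu^*\le g+\xi$, which obeys the same bound. Hence $D_\ell\le5\Delta_\ell+D_{\ell-1}/4+2\xi$. Since $D_0\le1$, induction yields
$$D_\ell\le10\Delta_\ell+3\xi.$$

Every node therefore satisfies
$$\mu^*-\bar\mu\le D_{\ell-1}+(v^{\ell-1}-m)+g+\xi\le41g+4\xi.\tag{7}$$
The node used in step 5 has $g\le5\varepsilon+\xi$ by (6). That recommendation has regret $O(\varepsilon+\xi)$.

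A query has regret at most $41g+4\xi+f(t,i_t)$, where $f=0$ for predictors. The expected sum of $g$ over a predictor's queries is at most $\varepsilon T$. Lemma 3 bounds the sums of $g$ and $f$ for each screen. Adding everything gives $\mathrm{Reg}(T)\lesssim C^2\Lambda$, and Theorem 2 gives the stated bound.

If no item arrives after round 1, each tree has at most one session. Each screen then has w.h.p. at most $\lambda$ sessions, and the last part of Lemma 3 removes $F$. ∎

## Appendix D: Proof of Theorem 4

**The term $F$.** Suppose $N\ge3\sqrt S$. Put
$$B=\Big\lfloor\sqrt{N/(3\sqrt S)}\Big\rfloor,\qquad K=\lceil2B\sqrt S\rceil.$$
Then $BK\le N$ and $SB\ge F/(2\sqrt3)$.

There are $B$ days. Each day has $K$ new items, and each context appears once. One uniformly random item per day is *special*, independently across days. Ordinary items have mean $1/2$. Special items have mean $b_x$ in context $x$, where the $b_x\in\{0,1\}$ are independent fair bits. Truncate the schedule if $T<SB$, and extend the last day arbitrarily if $T>SB$. Consider the first $n=\min(T,SB)$ rounds.

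Reveal $b_x$ only when $x$ first receives a special item. Until some context receives a special item for the second time, every click is a fresh fair coin. Up to that event, the process can be coupled with a null process in which all clicks are fair coins.

In the null process, the recommendations are independent of which items are special. The event therefore has probability at most
$$S\binom B2K^{-2}\le\frac18.$$
The algorithm earns at most $n/2+n/8$ in expectation. The best live item earns $\mathbb E\max(1/2,b_x)=3/4$ per round. Later rounds have nonnegative regret, so some instance has regret at least $n/8=\Omega(\min(T,F))$.

If $N<3\sqrt S$, then $F\le\sqrt3\,S\le\sqrt{3ST}$, and the next bound suffices.

**The square-root term.** The proof of [20, Theorem 5.1] shows the following. For $k\ge2$ Bernoulli arms and $\tau$ rounds, let one uniformly random arm have a suitably chosen mean above $1/2$, and let the others have mean $1/2$. Then every algorithm has expected regret $\Omega(\min(\tau,\sqrt{k\tau}))$.

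One context and $N$ permanent items give $\Omega(\sqrt{NT})$. Two permanent items, with an independent such problem of length $\lfloor T/S\rfloor$ in each context, give $\Omega(\sqrt{ST})$. Both constructions use two clusters. Taking the largest of the three bounds proves the theorem. ∎
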